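# The Cost of Distributed Estimation When Strategic Data Sources Have a Stake in the Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ghavidel, Gupta and Huang showed that, under a curvature condition, unverifiable Gaussian measurements can be bought at their effort cost. With $N$ sensors and quadratic costs, a fixed accuracy then costs $\Theta(1/N)$. We determine how much of this survives when each sensor also has a private linear stake in the published estimate. The stakes are independent and Gaussian, with fixed but arbitrarily small variance. We prove a lower bound on the mean squared error in every equilibrium of every finite-round mechanism whose payments have finite variance. For identical sensors with strictly convex power costs, we obtain the least total effort cost for large $N$, including its constant. In the quadratic case it is of order $N^{-1/4}$. It is attained, up to rounding, by asking all sensors to declare their stakes and then drawing $\Theta(N^{1/4})$ of them to measure. If each sensor sends a single message, as in the original formulation, the least cost in the quadratic case is $\Theta(N^{-1/10})$.

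## I. Introduction

A crowdsensing system must persuade its participants to take accurate measurements and to report them faithfully. Usually it can verify neither. Chen, Ghavidel, Gupta and Huang [1] address both problems in a Gaussian model by charging each sensor for the squared difference between its local estimate and a peer's measurement. A related payment rule appears in [2]. Under a curvature condition, mechanism $\mathcal M_1$ of [1] buys the efficient efforts at cost. When the condition fails, a sub-optimal mechanism $\mathcal M_2$ drives selected sensors to their maximum effort.

The introduction of [1] notes that sensors may have motives of their own for corrupting data. In its model, however, they are indifferent to the estimate. A shop owner who reports traffic, or a plant that reports air quality, is not indifferent. The usual remedy in peer prediction is to scale up the payments until outside interests become negligible [3], [4]. Since [1] allows unlimited fines, one might expect its guarantees to extend to such sensors at no cost.

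We show that they do not, whatever mechanism is used. A sensor can conceal a small bias by measuring slightly more precisely. Unless it already works at its maximum effort, the penalty for a small lie is therefore fixed by its marginal cost of effort. This penalty equals the one in $\mathcal M_1$, so no payment rule can improve on it.

We turn this observation into a lower bound on the estimation error and give matching mechanisms. For the quadratic costs treated in [1], with identical sensors and independent Gaussian stakes, the least cost of a fixed accuracy is as follows.

| Setting | Least total effort cost |
|---|---|
| No stakes [1] | $\Theta(N^{-1})$ |
| Stakes, any finite number of rounds (Theorem 3) | $\Theta(N^{-1/4})$, with an explicit constant |
| Stakes, one message per sensor (Theorem 4) | $\Theta(N^{-1/10})$ |

The closest earlier work concerns experts who care about the decision they inform. Boutilier [5] offsets a known interest through the payment, a device that we also use. Wüthrich, York and Parkes [6] allow unknown interests and bound the distortion that remains under a finite budget. Cowgill [7] elicits a stake and a forecast jointly from one expert when a binary state is verifiable. He finds that the resulting loss can vanish more slowly than the stakes do. In these models beliefs are given, rather than produced by hidden effort. Our bounds come from hidden effort and need no limit on the budget.

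Farokhi, Teixeira and Langbort [8] exhibit an equilibrium, in a game without payments, in which more strategic sensors give a worse estimate. Frankel and Kartik [9] show that manipulable data should be underweighted when the cost of manipulation is exogenous. Here the estimator designs that cost, and we optimize over all designs.

Our proofs use the standard convexity of indirect utility [10] and a projection argument of the kind behind the van Trees inequality [11]. The voting scheme in Section V is inspired by Martinelli's model of many weakly informed voters [12].

Section II states the problem and Section III gives the general lower bound. Section IV presents the matching mechanism, and Section V treats single-message mechanisms. Section VI concludes.

*Notation:* $\mathcal N(m,\sigma^2)$ is a Gaussian distribution and $\varphi$ is the standard Gaussian density. We write $f\lesssim g$ if $f$ is at most a constant times $g$. In asymptotic statements, $N\to\infty$ and all other parameters are fixed.

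## II. Problem Statement

*Estimation Setup:* The unknown is $x\sim\mathcal N(0,\sigma_x^2)$, and $\xi_x=\sigma_x^{-2}$. Each sensor $i\in\{1,\dots,N\}$ privately chooses an effort $\xi_i\in[0,\xi_{iu}]$ and observes

$$y_i=x+z_i/\sqrt{\xi_i},\qquad z_i\sim\mathcal N(0,1).$$

It observes nothing if $\xi_i=0$. The estimator never observes $x$. It publishes an estimate $\hat x_g$, whose mean squared error (MSE) is $\Sigma_g=\mathbb E[(\hat x_g-x)^2]$.

*Effort Cost:* The cost $c_i$ is continuously differentiable, with $c_i(0)=0$ and $c_i'>0$ on $(0,\xi_{iu}]$. Our constructions use the following consequence of the curvature condition of [1]:

$$c_i'(\xi)(\xi_x+\xi)^2\ \text{ is strictly increasing in }\xi. \tag{1}$$

Every convex cost satisfies (1). The general lower bound does not need it.

*Stakes:* Sensor $i$ privately knows its stake $\theta_i\sim\mathcal N(0,\nu_i^2)$ from the start. The stakes, the noises and $x$ are mutually independent. When paid $p_i$, the sensor has utility

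$$p_i+\theta_i\hat x_g-c_i(\xi_i).$$

The model of [1] is the case $\nu_i=0$.

*Formulation as a Mechanism Design Problem:* The estimator commits to a possibly randomized protocol with finitely many rounds. In each round, arbitrary messages are exchanged, and then any sensors that have not yet measured may do so simultaneously. Each sensor measures at most once. Finally the estimator computes $\hat x_g$ and the payments, which may be negative and unbounded.

An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed, in which $\hat x_g$ and the $p_i$ have finite second moments. A *plan* for sensor $i$ is any way of playing the protocol under which $p_i$ and $\hat x_g$ are integrable, given the others' equilibrium behavior. In equilibrium, almost every type $\theta_i$ uses an optimal plan. As in [1], the estimator may select the equilibrium, and it solves

$$\inf\ \sum_i\mathbb E[p_i]\quad\text{s.t.}\quad \Sigma_g\le\Sigma_t,\qquad \mathbb E[p_i-c_i(\xi_i)]\ge0\ \ \forall i, \tag{2}$$

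where $0<\Sigma_t<\sigma_x^2$.

Adding constants to payments changes no incentives. The value of (2) is therefore the infimum of the total effort cost $C=\sum_i\mathbb E[c_i(\xi_i)]$ over equilibria with $\Sigma_g\le\Sigma_t$. Our lower bounds on $C$ hold under any participation constraint. They bound payments under the constraint in (2), which is taken from [1]. They would not bound the net payments of an estimator allowed to profit from selling influence over the estimate.

## III. A Lower Bound for Every Mechanism

To obtain efforts $\tilde\xi_i$, mechanism $\mathcal M_1$ pays $\gamma_i-\beta_i(\hat x_{ri}-y_{rj})^2$. Here $\hat x_{ri}$ is the reported local estimate, $y_{rj}$ is a peer's reported measurement, and

$$\beta_i=c_i'(\tilde\xi_i)(\xi_x+\tilde\xi_i)^2,\qquad \gamma_i=\beta_i\Big(\frac1{\xi_x+\tilde\xi_i}+\frac1{\tilde\xi_j}\Big)+c_i(\tilde\xi_i). \tag{3}$$

Our first result shows that the coefficient $\beta_i$ is forced. It also holds when there are no stakes.

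**Lemma 1.** *Fix an equilibrium of any mechanism, and let $Y_i=p_i+\theta_i\hat x_g$. Let $H_i$ be everything sensor $i$ knows just before measuring, including its private randomization. Almost surely on $\{0<\xi_i<\xi_{iu}\}$,*

$$\mathbb E[Y_iz_i\mid H_i]=0,\qquad \mathbb E[Y_i(z_i^2-1)\mid H_i]=-2\xi_ic_i'(\xi_i). \tag{4}$$

*Consequently, acting as if the local estimate $\xi_iy_i/(\xi_x+\xi_i)$ were larger by $b$ lowers conditional expected utility by $c_i'(\xi_i)(\xi_x+\xi_i)^2b^2+o(b^2)$.*

Define the *influence* $\alpha_i$ of a sensor and the *manipulability* $h_i$ of an effort level by

$$\alpha_i=\mathbb E[\hat x_gz_i\mid H_i],\qquad h_i(\xi)=\begin{cases}\dfrac1{2\xi c_i'(\xi)},&0<\xi<\xi_{iu},\\[2mm] 0,&\xi\in\{0,\xi_{iu}\}.\end{cases}$$

The next lemma says that an estimate which responds to a measurement taken at interior effort must also respond to the sensor's stake.

**Lemma 2.** *In any equilibrium with $\nu_i>0$, the function $g_i(\theta)=\mathbb E[\hat x_g\mid\theta_i=\theta]$ has a nondecreasing version. For almost every $\theta$,*

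$$g_i'(\theta)\ge\mathbb E[h_i(\xi_i)\alpha_i^2\mid\theta_i=\theta].$$

The stakes are independent, so these responses cannot cancel one another.

**Theorem 1.** *In every equilibrium of every mechanism, with $W=\sum_i\mathbb E[\sqrt{\xi_i}\,\alpha_i]$,*

$$\Sigma_g\ \ge\ \sigma_x^2(1-W)^2+\sum_i\mathbb E[\alpha_i^2]+\sum_i\nu_i^2\big(\mathbb E[h_i(\xi_i)\alpha_i^2]\big)^2. \tag{5}$$

*Proof:* The two lemmas and the theorem are proved in Appendix A. ∎

The three terms are the errors due to shrinkage, measurement noise and stakes. The theorem does not assume truthful reports, linear fusion, or efforts that are independent of the stakes.

## IV. Optimal Mechanism When Stakes Can Be Declared

### A. The Mechanism

Fix efforts $\tilde\xi_i\in(0,\xi_{iu}]$, weights $w_i$, and the law of a random set $S$ of at least two sensors. Let $\pi_i=\Pr(i\in S)$. Assign each $i\in S$ a peer $j\in S\setminus\{i\}$, and define $\beta_i,\gamma_i$ by (3). If $\tilde\xi_i=\xi_{iu}$, any larger $\beta_i$ may be used, with the corresponding $\gamma_i$. Put

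$$\rho_i=\frac{\tilde\xi_i}{\xi_x+\tilde\xi_i},\qquad \kappa_i=\frac{\pi_iw_i^2}{2\beta_i\rho_i^2}.$$

Mechanism $\mathcal M_3$ has three steps.

1. Each sensor privately declares a stake $\theta_{ri}$.
2. The estimator draws $S$, independently of the declarations, and announces it.
3. Each $i\in S$ reports a measurement $y_{ri}$.

With $d_i=\rho_iy_{ri}-y_{rj}$, the estimate and the payments are

$$\hat x_g=\sum_{i\in S}w_iy_{ri}+\sum_{i=1}^N\kappa_i\theta_{ri},$$

$$p_i=\frac{\kappa_i}2(\nu_i^2-\theta_{ri}^2)+\mathbf 1_{\{i\in S\}}\Big(\gamma_i-\beta_id_i^2-\frac{w_i}{\rho_i}\theta_{ri}d_i\Big).$$

The last term cancels a selected sensor's declared interest in biasing its report. To make the declaration truthful, every sensor is allowed to buy a small shift of the estimate. A false declaration helps only if the sensor is later selected, so the required shift is proportional to $\pi_i$.

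**Theorem 2.** *Suppose (1) holds. It is an equilibrium of $\mathcal M_3$ for all sensors to declare truthfully, for selected sensors to exert $\tilde\xi_i$ and report truthfully, and for the others to exert no effort. In this equilibrium, $\mathbb E[p_i]=\pi_ic_i(\tilde\xi_i)$ and*

$$\Sigma_g=\sigma_x^2\,\mathbb E\Big[\Big(1-\sum_{i\in S}w_i\Big)^2\Big]+\sum_i\frac{\pi_iw_i^2}{\tilde\xi_i}+\sum_i\nu_i^2\kappa_i^2. \tag{6}$$

*Proof:* See Appendix B. ∎

For interior efforts, $\kappa_i=\pi_ih_i(\tilde\xi_i)w_i^2/\tilde\xi_i$. If $\sum_{i\in S}w_i$ is also constant, then $\mathcal M_3$ meets (5) with equality.

### B. Special Case: Prescribed Effort Levels

**Corollary 1.** *Suppose (1) holds. Prescribe efforts $\tilde\xi_i>0$ on a fixed set $S$ with $|S|\ge2$, and zero effort elsewhere. The infimum of $\Sigma_g$ over all mechanisms and equilibria with these efforts is*

$$\min_w\ \sigma_x^2\Big(1-\sum_{i\in S}w_i\Big)^2+\sum_{i\in S}\Big(\frac{w_i^2}{\tilde\xi_i}+\frac{\nu_i^2h_i(\tilde\xi_i)^2w_i^4}{\tilde\xi_i^2}\Big). \tag{7}$$

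*Proof:* In (5), put $w_i=\tilde\xi_i^{1/2}\,\mathbb E[\alpha_i]$ and use $\mathbb E[\alpha_i^2]\ge w_i^2/\tilde\xi_i$. For the converse, apply Theorem 2 with this $S$, letting $\beta_i\to\infty$ for sensors at maximum effort. ∎

Without its quartic terms, (7) equals the classical error $(\xi_x+\sum_{i\in S}\tilde\xi_i)^{-1}$, and its unique minimizer has all weights positive. So when every $\nu_i>0$, the classical error can be approached if and only if every active sensor works at maximum effort. These are the allocations used by the sub-optimal mechanism $\mathcal M_2$ of [1].

**Remark 1.** For identical sensors with cost $l\xi^2$, the optimal allocation in [1] is $\tilde\xi_i=\tau/N$, where $\tau=\Sigma_t^{-1}-\xi_x$. Let $\nu_i=\nu>0$ and let $N$ be large. By convexity, the quartic terms in (7) sum to at least $\nu^2N^3W^4/(16l^2\tau^6)$, where $W=\sum_iw_i$. Minimizing over $W$ gives

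$$\Sigma_g\ge\sigma_x^2-O(1/N).$$

Thus every mechanism that induces this allocation is asymptotically no better than publishing the prior mean.

### C. Special Case: Power Cost Functions

Let $c_i(\xi)=l\xi^k$ with $l>0$ and $k>1$. Let $\xi_{iu}=\xi_u$ and $\nu_i=\nu>0$. Define $u\in(0,1)$ and $B>0$ by

$$\Sigma_t=\sigma_x^2u-B,\qquad B=\frac{k-1}{2k}\,\sigma_x^2u(1-u).$$

The solution is unique, because $\sigma_x^2u-B$ increases from $0$ to $\sigma_x^2$ as $u$ runs over $[0,1]$. Define

$$\xi_*=\Big(\frac{\nu\sqrt{B/N}}{lk(k-1)}\Big)^{1/k},\qquad n_*=\frac{k(1-u)\xi_x}{u\,\xi_*},\qquad C_*=n_*\,l\xi_*^k .$$

**Theorem 3.** *In this setting, suppose $\xi_*\le\xi_u/3$ and $2\le n_*\le N$, as holds for all large $N$. Then the value of (2) lies between*

$$C_*\quad\text{and}\quad C_*\big(n_*/\lfloor n_*\rfloor\big)^{k-1}.$$

*The upper bound is attained by $\mathcal M_3$ with a uniformly random set of $\lfloor n_*\rfloor=\Theta(N^{1/(2k)})$ sensors. In particular, the value is $\Theta(N^{-(k-1)/(2k)})$. For $k=2$,*

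$$C_*=\sqrt{\frac{l\nu}{\sigma_x^3}}\ \frac{(1-u)^{5/4}}{u^{3/4}}\ N^{-1/4}.$$

*Proof:* See Appendix C. ∎

For example, take $k=2$, $l=\sigma_x=\xi_u=1$, $\Sigma_t=0.16$ and $N=10^4$. Without stakes, [1] uses all sensors at a total cost of about $0.0028$. With $\nu=0.1$ we have $u=0.2$, $\xi_*=0.01$ and $n_*=800$. The least cost over all mechanisms is then exactly $0.08$.

## V. Optimal Rate When Each Sensor Sends One Message

Call a mechanism *single-message* if it follows the timeline of [1]. The rules are announced, the sensors measure, and they simultaneously send one message each. A message may have any form and may include a declared stake. The rules may be drawn by a public lottery.

**Theorem 4.** *For identical sensors with cost $l\xi^2$ and $\nu>0$, the value of (2) over single-message mechanisms is $\Theta(N^{-1/10})$.*

*Proof:* See Appendix D. ∎

Drawing the sensors first and collecting declarations together with the reports is a single-message mechanism. Declaring before the draw therefore saves a factor of order $N^{3/20}$.

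The upper bound uses a mechanism $\mathcal M_4$ in which two sensors supply a reference that does not enter the estimate. Every other sensor casts a one-bit vote and is paid for agreeing with the reference. Sensors with large stakes essentially vote their interest. Their votes average out, and the nearly neutral sensors supply the information.

## VI. Summary

At interior effort levels, the penalty for a small lie is set by the marginal cost of effort and cannot be raised by design. With independent Gaussian stakes, this yields an error bound for all finite-round mechanisms with finite-variance payments. For identical sensors with quadratic costs, the best rate changes from $N^{-1}$ to $N^{-1/4}$, and to $N^{-1/10}$ under the original timeline. Like [1], we rely on commitment and unlimited fines, and we do not claim that the desired equilibrium is unique. We have not determined the constant in Theorem 4 or treated correlated stakes.

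## Appendix A: Proof of Theorem 1

A sensor that never measures is treated as choosing zero effort in the last round. Nothing that happens before sensor $i$ measures depends on $z_i$. Hence $z_i$ is independent of the collection consisting of $H_i$, $x$, the stakes, the other noises and all random seeds.

We use the following kind of deviation. The sensor measures at some precision, adds a possibly random number, and continues its original plan as if the result were $y_i$. Suppose this replaces $z_i$ by a variable with density $L\varphi$, where $L$ may depend on $H_i$. Then the conditional expectation of any function $F$ of the estimate and the payments becomes $\mathbb E[F\,L(z_i)\mid H_i]$.

Let $L_{d,t}\varphi$ be the density of $\mathcal N(d,t)$, for $0<t<2$. The map $(d,t)\mapsto L_{d,t}\in L^2(\varphi)$ is smooth near $(0,1)$. At that point,

$$\partial_dL=z,\qquad \partial_d^2L=2\,\partial_tL=z^2-1. \tag{8}$$

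We omit the index $i$ in the proofs of the lemmas.

*Proof of Lemma 1.* Fix rational $d$ and $t\in(0,2)$. On $\{0<\xi\le t\xi_u\}$, the sensor can measure at precision $\xi/t$ and add $d/\sqrt\xi$. Almost surely on this event,

$$\mathbb E[YL_{d,t}(z)\mid H]-c(\xi/t)\le\mathbb E[Y\mid H]-c(\xi).$$

Otherwise the sensor would gain by deviating exactly where the inequality fails.

Since $\mathbb E[Y^2\mid H]<\infty$ almost surely, the left side is differentiable in $(d,t)$ near $(0,1)$. For interior $\xi$, it has a local maximum there. By (8), the two first-order conditions are (4).

It follows that shifting $z$ by $d$, with $t=1$, loses $\xi c'(\xi)d^2+o(d^2)$. Shifting the local estimate by $b$ corresponds to $d=b(\xi_x+\xi)/\sqrt\xi$. ∎

*Proof of Lemma 2.* Let $U(\theta)$ be the supremum of $\mathbb E[p+\theta\hat x_g-c(\xi)]$ over all plans. The law of the outcome under a given plan does not depend on the true stake. So $U$ is a supremum of affine functions and is convex. It is finite almost everywhere, and hence everywhere.

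For almost every $\theta$, the equilibrium plan attains $U(\theta)$, so $g(\theta)$ is a subgradient of $U$ at $\theta$. We may therefore take $g$ to be the right derivative of $U$. Wherever $g$ is differentiable,

$$U(\theta+\varepsilon)+U(\theta-\varepsilon)-2U(\theta)=\varepsilon^2g'(\theta)+o(\varepsilon^2). \tag{9}$$

Fix $M>0$ and let $d=h(\xi)\alpha\,\mathbf 1_{\{|h(\xi)\alpha|\le M\}}$, a bounded function of $H$. Type $\theta\pm\varepsilon$ can follow the plan of type $\theta$ while shifting $z$ by $\pm\varepsilon d$. Thus

$$U(\theta\pm\varepsilon)\ge\mathbb E\big[(Y\pm\varepsilon\hat x_g)L_{\pm\varepsilon d,1}(z)-c(\xi)\,\big|\,\theta\big].$$

Add these two inequalities and expand using (8). The remainder is uniform in $L^2(\varphi)$ because $d$ is bounded. The left side of (9) is therefore at least

$$\varepsilon^2\,\mathbb E\big[d^2Y(z^2-1)+2d\,\hat x_gz\,\big|\,\theta\big]+o(\varepsilon^2).$$

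By (4), this expectation equals

$$\mathbb E[-2\xi c'(\xi)d^2+2d\alpha\mid\theta]=\mathbb E\big[h(\xi)\alpha^2\mathbf 1_{\{|h(\xi)\alpha|\le M\}}\,\big|\,\theta\big].$$

Let $\varepsilon\to0$ and then $M\to\infty$. ∎

*Proof of Theorem 1.* Let $e=\hat x_g-x$. Conditional Cauchy–Schwarz gives $\mathbb E[(\alpha_iz_i)^2]=\mathbb E[\alpha_i^2]\le\mathbb E[\hat x_g^2]<\infty$.

The variables $x$, $\alpha_iz_i$ and $\theta_i$, for $1\le i\le N$, are pairwise orthogonal. Only $\mathbb E[\alpha_iz_i\alpha_jz_j]=0$ for $i\ne j$ needs comment. Let $t_i$ be the round in which sensor $i$ measures. The variable $\mathbf 1_{\{t_i\le t_j\}}\alpha_iz_i\alpha_j$ does not depend on $z_j$, so the event $\{t_i\le t_j\}$ contributes zero. On its complement, exchange the roles of $i$ and $j$.

We now find the inner products of $e$ with these variables. First, the definition of $\alpha_i$ gives

$$\mathbb E[e\,\alpha_iz_i]=\mathbb E[\alpha_i^2].$$

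Second, suppose $\nu_i>0$ and let $f_i$ be the density of $\theta_i$. Gaussian integration by parts for the monotone function $g_i$, followed by Lemma 2, gives

$$\mathbb E[e\,\theta_i]=\mathbb E[\theta_ig_i(\theta_i)]=\nu_i^2\int f_i\,dg_i\ge\nu_i^2\,\mathbb E[g_i'(\theta_i)]\ge\nu_i^2\,\mathbb E[h_i(\xi_i)\alpha_i^2].$$

Third, condition on all stakes, seeds and measurements, which together determine $\hat x_g$. Each effort is a function of the stakes, the seeds and earlier measurements, so the choice of efforts adds no factor to the likelihood of $x$. The posterior of $x$ is therefore $\mathcal N(m,1/T)$, where $T=\xi_x+\sum_i\xi_i$ and $Tm=\sum_i\xi_iy_i$. Hence $\mathbb E[e\,T(m-x)]=1$. Since $T(m-x)=\sum_i\sqrt{\xi_i}\,z_i-\xi_xx$, we obtain

$$\mathbb E[e\,x]=\sigma_x^2(W-1).$$

Bessel's inequality for $e$ and this orthogonal family gives (5). ∎

## Appendix B: Proof of Theorem 2

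Suppose the other sensors behave as stated. Consider any plan of sensor $i$ with stake $\theta$, including plans that measure before declaring.

Let $\Delta=\theta-\theta_{ri}$. Let $m$ be the sensor's posterior mean of $x$ at the reporting step. Its posterior variance is $1/(\xi_x+\xi_i)$. If $i\in S$, write $\rho_iy_{ri}=m+b$. The conditional expected utility at that step is

$$\frac{\kappa_i}2(\nu_i^2+\theta^2-\Delta^2)+\theta m\,\omega(S)-\mathbf 1_{\{i\notin S\}}c_i(\xi_i)+\mathbf 1_{\{i\in S\}}\Big(R(\xi_i)-\beta_ib^2+\frac{w_i}{\rho_i}\Delta b\Big),$$

where

$$\omega(S)=\sum_{j'\in S\setminus\{i\}}w_{j'}+\mathbf 1_{\{i\in S\}}\frac{w_i}{\rho_i},\qquad R(\xi)=\gamma_i-\frac{\beta_i}{\xi_x+\xi}-\frac{\beta_i}{\tilde\xi_j}-c_i(\xi).$$

We bound the terms in turn.

- Under every plan, $\mathbb E[m\,\omega(S)]=\mathbb E[x\,\omega(S)]=0$.
- The derivative $R'(\xi)$ has the sign of $\beta_i-c_i'(\xi)(\xi_x+\xi)^2$. By (1), $R(\xi)\le R(\tilde\xi_i)=0$.
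- The terms in $b$ sum to at most $w_i^2\Delta^2/(4\beta_i\rho_i^2)$. Given what the sensor knows when it declares, it is selected with probability $\pi_i$. So these terms contribute at most $\kappa_i\Delta^2/2$ in conditional expectation.

The expected utility is therefore at most $\kappa_i(\nu_i^2+\theta^2)/2$, and the stated behavior attains this value.

In equilibrium, $\mathbb E[\theta_i^2]=\nu_i^2$. Given $S\ni i$, the variable $\theta_id_i$ has mean zero and $\gamma_i-\beta_id_i^2$ has mean $c_i(\tilde\xi_i)$. This gives the expected payment. Equation (6) follows from the independence of $x$, $S$, the noises and the stakes. ∎

## Appendix C: Proof of Theorem 3

Put

$$\mu=2lk(k-1)\xi_*^k=2\nu\sqrt{B/N}.$$

Then $\mu h(\xi)=(k-1)(\xi_*/\xi)^k$ for $0<\xi<\xi_u$.

*Lower bound.* For every $\xi\in(0,\xi_u]$,

$$k(\xi_*/\xi)^{k-1}\le1+\mu h(\xi). \tag{10}$$

For interior $\xi$, this is the weighted arithmetic–geometric mean inequality. For $\xi=\xi_u$, it follows from $\xi_*\le\xi_u/3$ and $k\le3^{k-1}$.

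Take any equilibrium with $\Sigma_g\le\Sigma_t$. Its cost $C$ is positive, since $\Sigma_t<\sigma_x^2$. Let $A=\sum_i\mathbb E[\alpha_i^2]$ and $Q=\sum_i\mathbb E[h(\xi_i)\alpha_i^2]$. By Cauchy–Schwarz and (10),

$$W^2\le\Big(\sum_i\mathbb E[\xi_i^k]\Big)\Big(\sum_i\mathbb E\big[\alpha_i^2\xi_i^{1-k}\mathbf 1_{\{\xi_i>0\}}\big]\Big)\le\frac{C\,(A+\mu Q)}{c'(\xi_*)}.$$

The last sum in (5) is at least $\nu^2Q^2/N$. Completing the square shows that $\nu^2Q^2/N\ge\mu Q-B$. Theorem 1 now gives

$$\sigma_x^2u=\Sigma_t+B\ \ge\ \sigma_x^2(1-W)^2+\frac{c'(\xi_*)}{C}W^2\ \ge\ \frac1{\xi_x+C/c'(\xi_*)}.$$

Hence $C\ge c'(\xi_*)\,\xi_x(1-u)/u=C_*$.

*Upper bound.* Let $n=\lfloor n_*\rfloor$. Run $\mathcal M_3$ with $S$ uniform among sets of size $n$, with $w_i=(1-u)/n$, and with $\tilde\xi_i=\tilde\xi=n_*\xi_*/n$. Note that $\xi_*\le\tilde\xi<\xi_u$.

The first term of (6) is $\sigma_x^2u^2$. The second is $A_0=\sigma_x^2u(1-u)/k=2B/(k-1)$. Since $h(\tilde\xi)\le(k-1)/\mu$, the third is

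$$\frac{\nu^2h(\tilde\xi)^2A_0^2}N\le\frac{4\nu^2B^2}{N\mu^2}=B.$$

The total is at most $\sigma_x^2u^2+A_0+B=\Sigma_t$. The expected payment is $nl\tilde\xi^k=C_*(n_*/n)^{k-1}$. ∎

## Appendix D: Proof of Theorem 4

### A. Lower Bound

Rescale money so that $\nu=1$. In Steps 1–3 we condition on the public lottery, so $H_i$ consists of $\theta_i$ and the sensor's seed. Let $G_i(\theta)=g_i(\theta+1)-g_i(\theta-1)$.

*Step 1: A non-local deviation.* We claim that almost surely on $\{0<\xi_i\le\xi_u/2\}$,

$$\sqrt2\,|\alpha_i|\le G_i(\theta_i)+8l\xi_i^2. \tag{11}$$

Omit the index $i$. Each value of the seed defines a plan, and almost all of these plans must be optimal. Hence $\mathbb E[Y\mid H]=U(\theta)+l\xi^2$.

Modify such a plan by measuring at precision $2\xi$ and adding $\eta/\sqrt{2\xi}$, where $\eta$ has density $\varphi(\eta)(1\pm\eta)^2/2$. If $\eta$ were standard Gaussian, the resulting standardized error $z$ would be too, and $\eta$ given $z$ would be $\mathcal N(z/\sqrt2,1/2)$. Averaging $(1\pm\eta)^2/2$ over this conditional law gives the likelihood ratios

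$$L_\pm(z)=1\pm\frac z{\sqrt2}+\frac{z^2-1}4.$$

Let type $\theta+1$ use the sign of $\alpha$, and let type $\theta-1$ use the opposite sign. Each incurs cost $4l\xi^2$. By (4),

$$U(\theta+1)+U(\theta-1)\ge2\,\mathbb E[Y\mid H]-2l\xi^2+\sqrt2|\alpha|-8l\xi^2=2U(\theta)+\sqrt2|\alpha|-8l\xi^2 .$$

Convexity gives $U(\theta+1)+U(\theta-1)-2U(\theta)\le G(\theta)$, which proves (11).

*Step 2: Two bounds for monotone functions.* Let $\theta\sim\mathcal N(0,1)$, let $g$ be nondecreasing, and let $v=\operatorname{Var}g(\theta)$. Then, with absolute constants,

$$\mathbb E\big[e^{\theta^2/8}g'(\theta)\big]\lesssim\sqrt v,\qquad \mathbb E\big[e^{-\theta^2/16}G(\theta)g'(\theta)\big]\lesssim v. \tag{12}$$

To see this, center $g$ and fix an integer $j\ge0$. By monotonicity, $g(t)^2\Pr(\theta>j+2)\le v$ for $|t|\le j+2$. Since $\Pr(\theta>j+2)\ge\varphi(j+3)$, on that interval we have

$$|g|\le M_j:=\sqrt{v/\varphi(j+3)}\lesssim\sqrt v\,e^{j^2/4+3j/2}.$$

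On $\{j\le|\theta|<j+1\}$, both $G$ and the Lebesgue integral of $g'$ are at most $2M_j$. The two expectations are thus at most $\sum_j2M_je^{-3j^2/8}$ and $\sum_j4M_j^2e^{-9j^2/16}$. These series give (12).

*Step 3: Summing over sensors.* The variables $g_i(\theta_i)=\mathbb E[\hat x_g-x\mid\theta_i]$ are independent. By Bessel's inequality, their variances $v_i$ satisfy $\sum_iv_i\le\Sigma_g$.

Let $E_i=\{0<\xi_i\le\xi_u/2,\ |\alpha_i|>20l\xi_i^2\}$. On $E_i$, (11) gives $|\alpha_i|\le G_i(\theta_i)$. Lemma 2 gives $\mathbb E[\alpha_i^2\xi_i^{-2}\mathbf 1_{E_i}\mid\theta_i]\le4l\,g_i'(\theta_i)$. By (12),

$$\sum_i\mathbb E\Big[e^{\theta_i^2/8}\frac{\alpha_i^2}{\xi_i^2}\mathbf 1_{E_i}\Big]\lesssim\sqrt{N\Sigma_g},\qquad \sum_i\mathbb E\Big[e^{-\theta_i^2/16}\frac{|\alpha_i|^3}{\xi_i^2}\mathbf 1_{E_i}\Big]\lesssim\Sigma_g. \tag{13}$$

By Jensen's inequality, (13) remains true after averaging over the public lottery.

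*Step 4: Bounding the total influence.* Suppose $\Sigma_g\le\Sigma_t$. Theorem 1 gives $W\ge1-\sqrt{\Sigma_t}/\sigma_x>0$ and $\sum_i\mathbb E[\alpha_i^2]\le\Sigma_t$. We have the identity

$$\sqrt\xi\,|\alpha|=\Big(e^{\theta^2/8}\frac{\alpha^2}{\xi^2}\Big)^{1/8}\Big(e^{-\theta^2/16}\frac{|\alpha|^3}{\xi^2}\Big)^{1/4}(\xi^2)^{5/8}.$$

By Hölder's inequality and (13), the events $E_i$ contribute $O(N^{1/16}C^{5/8})$ to $W$.

The events $\{|\alpha_i|\le20l\xi_i^2\}$ contribute at most $20\sqrt{\xi_u}\,C$. The events $\{\xi_i>\xi_u/2\}$ contribute at most $\sqrt{2\Sigma_tC/(l\xi_u)}$, by Cauchy–Schwarz. Zero efforts contribute nothing. Therefore

$$1\lesssim N^{1/16}C^{5/8}+C+\sqrt C,$$

and $C\gtrsim N^{-1/10}$.

### B. Upper Bound

*The mechanism $\mathcal M_4$.* Fix $\delta>0$ with $\delta^2<\Sigma_t$. Put $D=\delta N^{-1/2}$ and $b=tN^{-3/5}$, where the constant $t>0$ is chosen below.

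Sensors 1 and 2 are paid as in $\mathcal M_3$, with $S=\{1,2\}$, efforts $1/N$ and zero weights. No declarations are needed. Each sensor $i\ge3$ sends a vote $r_i\in\{-1,1\}$. It receives $b\,r_iy_{r1}$, plus a constant that makes its expected payment equal to its expected cost. The estimate is

$$\hat x_g=D\sum_{i\ge3}r_i.$$

Sensors 1 and 2 cannot affect the estimate, so Appendix B shows that their prescribed behavior is optimal.

*Best responses of voters.* A voter's local estimate is $m\sim\mathcal N(0,s^2)$, where $s^2=\xi_x^{-1}-(\xi_x+\xi)^{-1}$. In terms of $s$, its cost is $l_0s^4/(1-\xi_xs^2)^2$, where $l_0=l\xi_x^4$.

The voter maximizes $\mathbb E[r(bm+D\theta)]$ minus this cost, so it votes $r=\operatorname{sign}(bm+D\theta)$. Let it choose the smallest optimal $s$, which is a measurable and even function of $\theta$. Its problem does not depend on the other votes, so this is an equilibrium. By symmetry, $\mathbb E[r]=0$.

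Write $s=N^{-1/5}a$ and $D\theta=N^{-4/5}q$. Let $\psi(\sigma,q)=\mathbb E|\sigma z+q|-|q|$ for standard Gaussian $z$. The voter's gain over zero effort is $N^{-4/5}\Gamma_N(t,q)$, where

$$\Gamma_N(t,q)=\max_{a\ \text{feasible}}\Big\{\psi(ta,q)-\frac{l_0a^4}{(1-\xi_xN^{-2/5}a^2)^2}\Big\}.$$

As $N\to\infty$, this increases to $\Gamma(t,q)=\max_{a\ge0}\{\psi(ta,q)-l_0a^4\}$.

We have $0\le\psi(\sigma,q)\le\min\{\sigma,\sigma^2/(2|q|)\}$. Every maximizer in either problem satisfies $l_0a^4\le\psi(ta,q)$. Hence, for fixed $t$ and uniformly in $N$,

$$a^2\lesssim\min\{1,|q|^{-1}\}\le|q|^{-1/2},\qquad \Gamma(t,q)\lesssim\min\{1,q^{-2}\}. \tag{14}$$

Moreover, $\Gamma(t,q)>0$ for $q$ near $0$, and $\Gamma(t,q)=t^{4/3}\Gamma(1,t^{-4/3}q)$.

*Choice of $t$.* The variable $q$ is Gaussian with standard deviation $\nu\delta N^{3/10}$. By monotone convergence and the properties of $\Gamma$ just listed, there is a $K\in(0,\infty)$ such that, for every $t>0$,

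$$J_N(t):=DN^{4/5}\,\mathbb E[\Gamma_N(t,q)]=\frac1\nu\int\Gamma_N(t,q)\,\varphi\Big(\frac q{\nu\delta N^{3/10}}\Big)dq\ \longrightarrow\ Kt^{8/3}.$$

The payoff of a fixed plan is affine in $t$, with slope $N^{-3/5}\mathbb E[xr]$. So $J_N$ is convex, and the equilibrium value of $DN\,\mathbb E[xr]$ is a subgradient of $J_N$ at $t$. When convex functions converge pointwise to a differentiable limit on an open interval, their subgradients converge to its derivative. Choosing $t$ with $\frac83Kt^{5/3}=\sigma_x^2$, we obtain

$$DN\,\mathbb E[xr]\to\sigma_x^2. \tag{15}$$

*Accuracy.* Let $f(x)=\mathbb E[\hat x_g\mid x]$. The votes are independent given $x$, so

$$\Sigma_g\le\mathbb E[(f(x)-x)^2]+\delta^2.$$

By (15) and $\mathbb E[r]=0$, the projection of $f$ onto the span of $1$ and $x$ converges to $x$ in $L^2$.

For fixed $\theta$, the vote is a function of $m$ bounded by one, and $m$ has correlation $s/\sigma_x$ with $x$. Conditioning on $x$ multiplies the $j$-th Hermite coefficient of the vote by $(s/\sigma_x)^j$. The component of $\mathbb E[r\mid x,\theta]$ orthogonal to $1$ and $x$ thus has $L^2$ norm at most $\xi_xs^2$. This also holds when $s=0$, since the vote is then constant.

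By Minkowski's inequality and (14), the corresponding component of $f$ has norm at most

$$DN\xi_x\,\mathbb E[s^2]\lesssim N^{1/2}N^{-2/5}\,\mathbb E\big[|q|^{-1/2}\big]\lesssim N^{-1/20}.$$

Therefore $\Sigma_g\le\delta^2+o(1)$, which is below $\Sigma_t$ for large $N$.

*Cost.* Each voter does at least as well as with zero effort. Its effort cost is therefore at most

$$\mathbb E[r(bm+D\theta)\mid\theta]-|D\theta|\le b\,\mathbb E[xr\mid\theta].$$

By (15), $C\le Nb\,\mathbb E[xr]+2l/N^2=O(b/D)=O(N^{-1/10})$. ∎

## References

[1] K. Chen, D. Ghavidel, V. Gupta, and Y.-F. Huang, "Distributed estimation in the presence of strategic data sources," arXiv:1908.04780, 2019.

[2] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," in *Proc. COLT*, 2015.

[3] N. Miller, P. Resnick, and R. Zeckhauser, "Eliciting informative feedback: The peer-prediction method," *Management Science*, vol. 51, 2005.

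[4] R. Jurca and B. Faltings, "Minimum payments that reward honest reputation feedback," in *Proc. ACM EC*, 2006.

[5] C. Boutilier, "Eliciting forecasts from self-interested experts: Scoring rules for decision makers," in *Proc. AAMAS*, 2012.

[6] M. Wüthrich, M. York, and D. C. Parkes, "Belief elicitation from agents with competing incentives," arXiv:2302.14122.

[7] B. Cowgill, "Contracting for decision-relevant beliefs," arXiv:2609.23285, 2026.

[8] F. Farokhi, A. M. H. Teixeira, and C. Langbort, "Estimation with strategic sensors," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[9] A. Frankel and N. Kartik, "Improving information from manipulable data," *J. European Economic Association*, vol. 20, 2022.

[10] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Mathematical Economics*, vol. 16, 1987.

[11] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

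[12] C. Martinelli, "Would rational voters acquire costly information?" *J. Economic Theory*, vol. 129, 2006.
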